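\documentclass[oneside,reqno,11pt,a4paper]{amsart}
\usepackage[margin=2.3cm]{geometry}
\usepackage{amsmath,amssymb,enumitem}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\N}{\mathcal N}
\newcommand{\A}{\mathcal A}
\newcommand{\Q}{\mathcal Q}
\newcommand{\En}{\mathsf E}
\DeclareMathOperator{\med}{med}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}

\title[BDDC on Lipschitz subdomains]{Fractal edges and the condition number of BDDC preconditioners on Lipschitz subdomains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

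\begin{abstract}
We show that the polylogarithmic condition number bound for Balancing Domain Decomposition by Constraints (BDDC) can fail on uniformly Lipschitz subdomains in three dimensions. The setting is a hybrid discretisation of the Poisson problem on regular, quasi-uniform polytopal meshes. For every $\beta<1/2$, we partition a tetrahedron into three uniformly Lipschitz subdomains on which the condition number grows at least like $(H/h)^\beta$, for every face-wise weighting and every coarse space of bounded dimension. A Lipschitz constant of $10$ already allows polynomial growth. The exponent $1/2$ is optimal: with one suitable constraint per face, the condition number is $O((H/h)^{1/2})$ on all uniformly Lipschitz partitions with boundedly many coarse vertices per subdomain. If the Lipschitz constant is smaller than $2\sqrt2$, the same constraints give the bound $O((1+\ln(H/h))^2)$ with no hypothesis on the faces or the vertices. These results come from a correspondence between the edges of Lipschitz partitions and $2$-increasing sequences of triples.
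\end{abstract}

\maketitle

\section{Introduction}

Hybrid schemes such as the Hybrid High-Order (HHO) method \cite{DD} and the Hybridizable Discontinuous Galerkin (HDG) method \cite{CGL} can be formulated on meshes of general polytopes. When such a mesh is distributed among processors, the subdomains are agglomerates of cells, and their shapes change as the mesh is refined. The theory of a parallel solver should therefore say which geometric properties of the subdomains control its convergence.

We study this question for the BDDC preconditioner \cite{Doh}. For subdomains of size $H$ made of a few shape-regular coarse elements, its condition number $\kappa$ is bounded by a multiple of $(1+\ln(H/h))^2$, where $h$ is the mesh size \cite{MDT,TW}. The logarithms measure the cost of truncating a function to one face of a subdomain. Hybridised methods on standard meshes were treated through conforming interpolants in \cite{CMW,TuW}. Badia, Droniou, Manyer and Tushar \cite{BDMT} treated polytopal meshes by means of the discrete trace theory of \cite{BDT}. Their subdomains satisfy a uniform cone condition, and their coarse faces, which need not be flat, have area and perimeter of the natural order.

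In the plane, polylogarithmic bounds are known well beyond Lipschitz subdomains, by the work of Dohrmann, Klawonn, Rheinbach and Widlund on John and uniform domains \cite{DKW,KRW}. The difficulties of the three-dimensional case are discussed in \cite{Wid}, and three-dimensional bounds for overlapping Schwarz methods that depend mainly on the Lipschitz parameters of the subdomains are given in \cite{DW}. On uniformly Lipschitz subdomains the trace, extension and Poincar\'e inequalities all hold uniformly, so it is natural to expect the usual BDDC bound as well.

In this work we show that this expectation is false, and we find the bound that replaces it. The cause is geometric: three Lipschitz domains can fill space and meet along a fractal curve. We consider regular, quasi-uniform meshes in three dimensions, and we assume that the domain and the subdomains are Lipschitz with constant $L$ at the scale $H$. The results are the following.
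\begin{itemize}[leftmargin=2em]
\item For each $\beta<1/2$ there are partitions into three subdomains, with two coarse vertices and a fixed $L$, for which $\kappa\gtrsim(H/h)^\beta$. This holds for every face-wise weighting, including deluxe scaling, and every coarse space of bounded dimension. With $L=10$ we obtain the exponent $\ln8/\ln7-1>0$.
\item For every $L$, one suitable constraint per face gives $\kappa\lesssim(1+N_V)(H/h)^{1/2}$, where $N_V$ is the largest number of coarse vertices of a subdomain. For bounded $N_V$, using $O(M)$ constraints per face, with $M\le(H/h)^{3/2}$, gains a factor $M^{-1/3}$. The lower bounds match both exponents up to an arbitrarily small loss.
\item If $L<2\sqrt2$, one suitable constraint per face gives $\kappa\lesssim(1+\ln(H/h))^2$, whatever the shapes of the faces and the number of vertices. For comparison, a cube has $L=\sqrt2$.
\item If the area and perimeter conditions of \cite{BDMT} are added, the worst exponent over all $L$, for bounded $N_V$, is exactly $1/3$. In three dimensions, the constant in \cite[Theorem 3.2]{BDMT} must therefore depend on more than these conditions and the cone parameters.
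\end{itemize}
We do not determine the critical Lipschitz constant between $2\sqrt2$ and $10$, nor whether the factor $1+N_V$ is needed.

The proofs use a notion from extremal combinatorics. A sequence of triples is \emph{$2$-increasing} if each term exceeds each earlier term in at least two coordinates. Such sequences were introduced by Loh \cite{Loh} and studied by Gowers and Long \cite{GL}. We prove that the edges of a Lipschitz partition are locally $2$-increasing curves and, conversely, that a quantitatively $2$-increasing sequence lies on an edge of a Lipschitz partition. Our examples start from the known sequences of length $n^{3/2}$ in $\{1,\dots,n\}^3$ and from their lexicographic products \cite[Proposition 1.4 and Lemma 1.7]{GL}. The matching upper bound needs the inequality stated as Conjecture 1.8 in \cite{GL}. Knowing of no published proof, we include one (Proposition \ref{prop:boxes}). It serves here as a tool, and we claim no priority for it.

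Section \ref{sec:prelim} fixes the setting. Section \ref{sec:edges} contains the two geometric results, Theorems \ref{thm:size} and \ref{thm:fractal}. In Section \ref{sec:trunc} we prove a truncation estimate in terms of the covering numbers of the boundary of a face. The condition number bounds, Theorems \ref{thm:upper} and \ref{thm:lower}, are stated and proved in Section \ref{sec:bddc}, and Section \ref{sec:appl} draws consequences for specific methods.

\subsection{Preliminaries}\label{sec:prelim}
Let $\Omega\subset\R^3$ be a bounded polyhedral domain, meshed by cells $t\in\mathcal T_h$ and faces $f\in\mathcal F_h$. We write $\mathcal F_t$ for the set of faces of $t$, $h$ for the largest cell diameter, and $|X|_n$ for the $n$-dimensional measure of $X$.

\begin{assumption}[Mesh]\label{ass:mesh}
The mesh is quasi-uniform and regular in the sense of \cite[Definition 1.9]{DD}. In particular, it has a matching submesh of shape-regular tetrahedra of diameter comparable to $h$.
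\end{assumption}

The cells are agglomerated into connected open subdomains $T\in\mathcal T_H$ of diameter at most $H$. A \emph{region} is either a subdomain or the exterior $\R^3\setminus\overline\Omega$.

\begin{assumption}[Lipschitz partition]\label{ass:lip}
There are $L,\eta>0$ such that, for each region $T$ and each $x\in\partial T$, there is a unit vector $e$ with the following property. In the ball $B(x,\eta H)$, the region $T$ coincides with the strict epigraph, in the direction $e$, of an $L$-Lipschitz function on $e^\perp$.
\end{assumption}

Both assumptions are in force throughout. The constants hidden in $\lesssim$ and $\simeq$ may depend on $L$, $\eta$, the mesh parameters, the polynomial degrees and the constants named in the hypotheses. They do not depend on $h$, $H$, the number of subdomains or $N_V$. Every subdomain contains a ball of radius $\gtrsim H$, so a ball of radius $\lesssim H$ meets $\lesssim1$ regions.

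A \emph{coarse face} $F$ is the union of the closed mesh faces shared by two subdomains $T,T'$. Its boundary $\partial F$, relative to either of the surfaces $\partial T$ and $\partial T'$, consists of the submesh edges that belong to exactly one triangle of $F$. A \emph{coarse edge} is a non-empty set $E=\partial T_1\cap\partial T_2\cap\partial T_3$, where $T_1,T_2,T_3$ are distinct regions. It is a finite graph, and its end points and isolated points are called \emph{coarse vertices}. We denote by $N_V$ the largest number of coarse vertices in the closure of a subdomain, and by $\Sigma$ the union of the coarse edges. Note that $\partial F\subset\Sigma$.

Fix degrees $k,k'\ge0$. The local hybrid space $U(T)$ consists of the vectors $v=((v_t),(v_f))$ with $v_t\in\mathbb P_{k'}(t)$ and $v_f\in\mathbb P_k(f)$ on the cells and faces in $\overline T$, and with $v_f=0$ on $\partial\Omega$. We set
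\[
|v|_{1,T}^2=\sum_{t\subset T}|v|_{1,t}^2,\qquad
|v|_{1,t}^2=\|\nabla v_t\|_{L^2(t)}^2+h^{-1}\sum_{f\in\mathcal F_t}\|v_f-v_t\|_{L^2(f)}^2 .
\]
Mean values on cells and faces are denoted by $\overline v_t$ and $\overline v_f$. The local trace and Poincar\'e inequalities \cite[Chapter 1]{DD} state that, for $g\in H^1(t)$ and $f\in\mathcal F_t$,
\begin{equation}\label{eq:local}
h^{-1}\|g\|_{L^2(f)}^2\lesssim h^{-2}\|g\|_{L^2(t)}^2+\|\nabla g\|_{L^2(t)}^2,\qquad
\|g-\overline g_t\|_{L^2(t)}\lesssim h\|\nabla g\|_{L^2(t)} .
\end{equation}
Writing $I_hg=((\overline g_t),(\overline g_f))$, we deduce that
\begin{equation}\label{eq:means}
|I_hg|_{1,t}\lesssim\|\nabla g\|_{L^2(t)},\qquad
h|\overline v_f-\overline v_t|^2\lesssim h^{-1}\|v_f-\overline v_t\|_{L^2(f)}^2\lesssim|v|_{1,t}^2 .
\end{equation}

We also use two classical facts, whose constants depend only on $L$ and $\eta$. By the uniform extension theorem \cite{Che} and the uniform Poincar\'e inequality \cite{BC}, each $u\in H^1(T)$ has an extension in $H^1_{\rm loc}(\R^3)$, linear in $u$, that satisfies the first inequality below. The second is the trace inequality.
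\begin{equation}\label{eq:ext}
\|\nabla u\|_{L^2(\R^3)}\lesssim\|\nabla u\|_{L^2(T)},\qquad
\|u\|_{L^2(\partial T)}^2\lesssim H^{-1}\|u\|_{L^2(T)}^2+H\|\nabla u\|_{L^2(T)}^2 .
\end{equation}

\section{Edges of Lipschitz partitions}\label{sec:edges}

For $X\subset\R^3$, let $\N(X;R,\rho)$ be the least $n\ge1$ such that the part of $X$ in any ball of radius $R$ can be covered by $n$ balls of radius $\rho$.

\begin{theorem}[Size of the edges]\label{thm:size}
Under Assumption \ref{ass:lip}, for $0<\rho\le R\le H$,
\begin{equation}\label{eq:size}
\N(\Sigma;R,\rho)\lesssim(1+N_V)(R/\rho)^{3/2}.
\end{equation}
If $L<2\sqrt2$, then $\N(\Sigma;R,\rho)\lesssim R/\rho$.
\end{theorem}

The next theorem shows that the exponent $3/2$ cannot be lowered. We state it with $h\simeq1$. The domains that occur in it are all similar to one tetrahedron.

\begin{theorem}[Fractal edges]\label{thm:fractal}
Fix integers $m\ge2$ and $m^2<b<m^3$, and a rational number $\varepsilon$ with
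\begin{equation}\label{eq:eps}
0<\varepsilon<\frac{b-m^2}{2m(m-1)b}.
\end{equation}
Let $J\ge1$ be an integer, let $D=b^J$, and let $G\ge100D$ be an integer. Set
\[
\Omega=\{x\in\R^3:\ x_1,x_2,x_3<G,\ \ x_1+x_2+x_3>-2D\},\qquad H=\diam\Omega\simeq G.
\]
Then $\Omega$ has a mesh with $1\lesssim h\le\sqrt3$ and a partition into three subdomains $T_1,T_2,T_3$ with the following properties, all constants being independent of $J$ and $G$.
\begin{enumerate}[label=(\roman*)]
\item Assumptions \ref{ass:mesh} and \ref{ass:lip} hold, with $L=\sqrt{1+\varepsilon^{-2}}$. Moreover $N_V\le2$, and the three coarse faces have area $\gtrsim H^2$.
\item Outside $B(0,25D)$, $T_i$ coincides with $T_i^0=\{x\in\Omega:x_i>x_j\text{ for }j\ne i\}$.
\item There is a set $X\subset\Z^3\cap[0,D)^3$ that lies in all three coarse faces and that, for each $0\le j\le J$, splits into $m^{3j}$ clusters of $m^{3(J-j)}$ points. The clusters have diameter $\lesssim b^{J-j}$ and mutual distance at least $c_0b^{J-j}$, where $c_0=(b-m^2)/(b-1)$.
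\end{enumerate}
\end{theorem}

\subsection{Notations}
For $a\in\R^3$, let $\med a$ be the median of the three coordinates and let $\osc a=\max a-\min a$. Thus $\med a>0$ exactly when at least two coordinates are positive. The median is homogeneous, odd and $1$-Lipschitz for the maximum norm, and $\osc$ is a seminorm. When they appear together, $i,j,l$ denote the indices $1,2,3$ in some order. We write $\mathbf 1=(1,1,1)$ and $\sigma=(1+L^2)^{-1/2}$, so that $L<2\sqrt2$ means $\sigma>1/3$.

\subsection{Proof of Theorem \ref{thm:size}}
A ball of radius $H$ meets $\lesssim1$ coarse edges. It therefore suffices to consider one coarse edge $E=\partial T_1\cap\partial T_2\cap\partial T_3$ and a ball $B(x_0,R)$, where $x_0\in E$ and $R$ is at most a small fixed multiple of $H$. Let $e_i$ be the direction given by Assumption \ref{ass:lip} for $T_i$ at $x_0$.

Let $p,q\in E\cap B(x_0,\eta H/3)$ and $0<\alpha,\beta\le\eta H/3$. The Lipschitz condition gives $B(p+\alpha e_i,\sigma\alpha)\subset T_i$ and $B(q+\beta e_j,\sigma\beta)\subset T_j$. For $i\ne j$ these balls are disjoint, so
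\begin{equation}\label{eq:secant}
|q-p-\alpha e_i+\beta e_j|\ge\sigma(\alpha+\beta).
\end{equation}
By continuity, this also holds when $\alpha$ or $\beta$ is zero.

\medskip\noindent\emph{Step 1: small Lipschitz constants.}
Assume that $\sigma>1/3$. For $a\perp\mathbf 1$ put $Pa=\sum_ia_ie_i$. Such a vector satisfies $\max a\ge0\ge\min a$ and $|\med a|\le\frac13\osc a$. Taking $\alpha=\max a$ and $\beta=-\min a$ in \eqref{eq:secant}, we get
\begin{equation}\label{eq:plane}
|q-p-Pa|\ge(\sigma-\tfrac13)\osc a\qquad\text{if }\osc a\le\eta H/3 .
\end{equation}
The case $p=q$ and homogeneity show that $|Pa|\simeq\osc a$ on $\mathbf 1^\perp$. Hence $P(\mathbf 1^\perp)$ is a plane. Let $\nu$ be its unit normal. If $|q-p|/H$ is small, we can choose $a$ in \eqref{eq:plane} so that $Pa$ is the orthogonal projection of $q-p$ on this plane. This gives $|\nu\cdot(q-p)|\gtrsim|Pa|$, and thus $|\nu\cdot(q-p)|\gtrsim|q-p|$. A $\rho$-separated subset of $E\cap B(x_0,R)$ therefore has $\lesssim R/\rho$ points, which proves the second assertion.

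\medskip\noindent\emph{Step 2: the median of a secant.}
Now let $L$ be arbitrary. Choose successively vectors $e_i'$ with $|e_i'-e_i|\le\sigma/2$, each at distance at least $\sigma/2$ from the span of the previous ones. They form a basis with condition number $\lesssim1$, and \eqref{eq:secant} holds for them with $\sigma/2$ in place of $\sigma$. Let $\mathfrak m(y)$ be the median of the coordinates of $y$ in this basis.

Write $q-p=\sum_ia_ie_i'$ with $a_i\ge a_l\ge a_j$, and take $\alpha=a_i-a_l$ and $\beta=a_l-a_j$. Then $q-p-\alpha e_i'+\beta e_j'=a_l(e_1'+e_2'+e_3')$, so $|\med a|\gtrsim\osc a$ provided that $|q-p|/H$ is small. Since $\max_i|a_i|\le|\med a|+\osc a$, there are $c,c_1\simeq1$ such that, in the closed ball $B_1=\overline B(x_0,c_1H)$,
\begin{equation}\label{eq:median}
|\mathfrak m(q-p)|\ge c|q-p|\qquad\forall p,q\in E\cap B_1 .
\end{equation}
Write $p\prec q$ if $\mathfrak m(q-p)>0$. This relation need not be transitive. We call a set a \emph{chain} if $\prec$ orders it totally.

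\medskip\noindent\emph{Step 3: decomposition into chains.}
Let $\gamma$ be a simple arc in $E\cap B_1$. The continuous function $\mathfrak m(\gamma(\theta')-\gamma(\theta))$ does not vanish on the connected set $\{\theta<\theta'\}$. So $\gamma$ is a chain, ordered by one of its two orientations.

It follows that the finite graph $E\cap B_1$ has no branch point $p$. Indeed, two of the branches would lie on the same side of $p$ for $\prec$, although they form an arc through $p$. It has no cycle either, since three points on a cycle would satisfy both $p\prec r$ and $r\prec p$, by considering the arcs $pqr$ and $qrp$. The components of $E\cap B_1$ are thus arcs or points, and all of them are chains.

At most $N_V$ components have an end point in the interior of $B_1$, or reduce to an interior point, because such a point is a coarse vertex. Suppose that another component $\gamma$ contains a point $p$ of $B_2=B(x_0,c_2H)$, where $c_2\ll c_1$. Its ends $p_-\prec p\prec p_+$ lie on $\partial B_1$. If $c_2\simeq1$ is small enough, \eqref{eq:median} and the Lipschitz continuity of $\mathfrak m$ give
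\[
\mathfrak m(p_--p')<0<\mathfrak m(p_+-p')\qquad\forall p'\in E\cap B_2 .
\]
Then $\mathfrak m(q-p')=0$ for some $q\in\gamma$, and \eqref{eq:median} forces $p'=q\in\gamma$. In all cases, $E\cap B_2$ is covered by $\max(1,N_V)$ chains.

\medskip\noindent\emph{Step 4: counting.}
Let $p^1\prec\dots\prec p^N$ be $\rho$-separated points of one chain in $B(x_0,R)\subset B_2$. In the coordinates of Step 2, consider the cubes of side $c\rho$ with lower corners $p^n$. They lie in a cube of side $\lesssim R$. By \eqref{eq:median}, each of them lies beyond each earlier one in at least two directions. Proposition \ref{prop:boxes} below gives, after scaling, $N\rho^{3/2}\lesssim R^{3/2}$. This proves \eqref{eq:size}.\qed

\medskip
It remains to prove the counting inequality. The idea of replacing triples by boxes of variable size appears in \cite{GL}.

\begin{proposition}[$2$-increasing boxes]\label{prop:boxes}
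Let $B_n=\prod_{i=1}^3[a_i(n),b_i(n)]\subset[0,1]^3$ for $1\le n\le N$. Assume that, whenever $r<n$, we have $a_i(n)\ge b_i(r)$ for at least two values of $i$. Then $\Phi=\sum_n|B_n|_3^{1/2}\le1$.
\end{proposition}

\begin{proof}
Suppose not, and take the least $N$ for which the claim fails. Then $N\ge2$. The admissible configurations form a compact subset of $\R^{6N}$. Among the maximisers of $\Phi$, choose one of largest Euclidean norm, so that it is not the midpoint of two distinct maximisers. No box is degenerate, since $N$ is minimal, and $a(1)=0$, since $\Phi$ is maximal. For $r<n$, the hypothesis gives
\begin{equation}\label{eq:overlap}
a_i(n)<b_i(r)\quad\Longrightarrow\quad a_j(n)\ge b_j(r)>a_j(r)\ \text{ for both }j\ne i .
\end{equation}
This applies in particular when $a_i(n)=a_i(r)$.

\medskip\noindent\emph{A space of perturbations.}
For $n\ge2$, let $\pi(n)$ be the last index before $n$ such that $a_i(\pi(n))=a_i(n)$ for some $i$, if there is one. This $i$ is unique by \eqref{eq:overlap}, and we denote it by $o(n)$. Call a pair $(n,i)$ with $n\ge2$ \emph{free} unless $i=o(n)$. There are at least $2(N-1)$ free pairs. They satisfy $a_i(n)>0$: this follows from \eqref{eq:overlap} if $\pi(n)$ exists, and from $a(1)=0$ otherwise.

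Give arbitrary velocities $\dot a_i(n)$ to the free pairs. Set $\dot a(1)=0$ and $\dot a_{o(n)}(n)=\dot a_{o(n)}(\pi(n))$. Set $\dot b_i(r)=\dot a_i(u)$, where $u$ is the first index after $r$ with $a_i(u)=b_i(r)$, and $\dot b_i(r)=0$ if there is no such index. We claim that $(a+\tau\dot a,b+\tau\dot b)$ is admissible for all small $\tau$ of either sign.

End points equal to $0$ or $1$ do not move. Fix $r<n$ and put $g=a(n)-b(r)$. We must check that two coordinates of $g$ stay non-negative. This is clear unless $g_i=0\ne\dot g_i$ for some $i$. In that case, list the indices $u_1<u_2<\cdots$ in $(r,n]$ at which $a_i$ equals $b_i(r)$. The last of them is $n$, and $\dot a_i(u_1)=\dot b_i(r)$. If $\lambda\ge2$ and $o(u_\lambda)=i$, then $\pi(u_\lambda)=u_{\lambda-1}$ and $\dot a_i(u_\lambda)=\dot a_i(u_{\lambda-1})$. Hence some $u=u_\lambda$ with $\lambda\ge2$ has $o(u)=j\ne i$. Put $u'=\pi(u)$, so that $u'>u_{\lambda-1}>r$.

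By \eqref{eq:overlap} for $u'<u$, we have $a_i(u')<a_i(u)=b_i(r)$ and $a_l(u')<a_l(u)$. We can therefore apply \eqref{eq:overlap} to $r<u'$, and we obtain
\[
a_j(u)=a_j(u')\ge b_j(r),\qquad a_l(u)>a_l(u')\ge b_l(r).
\]
If $u<n$, then \eqref{eq:overlap} for $u<n$ gives $g_j,g_l>0$. If $u=n$, then $g_l>0$ and $g_j\ge0$. In this case $g_j=0\ne\dot g_j$ is impossible: since $o(n)=j$, the same argument for the direction $j$ would produce an index smaller than $n$, and would give $g_i>0$. So $g_j$ and $g_l$ stay non-negative, and the claim is proved.

\medskip\noindent\emph{Its dimension.}
Let $W_i\subset\R^N$ be the space of the resulting vectors $\delta_i=(\dot b_i-\dot a_i)/(b_i-a_i)$. The three directions can be varied independently. Each free pair $(n,i)$ moves a class of end points, all located at $a_i(n)$, and these classes are disjoint. Each class contains an upper end point $b_i(r)$, since otherwise moving it downwards would increase $\Phi$. If some class in the direction $i$ moves, take a lowest moving class and an end point $b_i(r)$ in it. Then $\dot a_i(r)=0$, so $\delta_i(r)\ne0$. The free velocities are thus determined by the $\delta_i$, and
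\begin{equation}\label{eq:dim}
\dim W_1+\dim W_2+\dim W_3\ge2(N-1).
\end{equation}

\medskip\noindent\emph{The second variation.}
Equip $\R^N$ with the inner product with weights $|B_n|_3^{1/2}$. Along a perturbation,
\[
\Phi(\tau)=\Phi(0)+\frac\tau2\sum_i\langle\delta_i,1\rangle+\frac{\tau^2}8\Big(\Big\|\sum_i\delta_i\Big\|^2-2\sum_i\|\delta_i\|^2\Big)+O(\tau^3).
\]
By maximality, each $W_i$ lies in the $(N-1)$-dimensional space $Y=1^\perp$, and the summation map $S:W_1\oplus W_2\oplus W_3\to Y$ satisfies $\|S\|^2\le2$. If $P_i$ is the orthogonal projector of $Y$ onto $W_i$, this says that $P_1+P_2+P_3=SS^*\le2I$. Taking traces and using \eqref{eq:dim}, we find that equality holds. Thus the three orthogonal projectors $I-P_i$ sum to $I$.

One of them, say $I-P_3$, has a vector $\phi\ne0$ in its range. The other two annihilate $\phi$, so $\phi\in W_1\cap W_2$. Along the perturbation $(\delta_1,\delta_2,\delta_3)=(\phi,\phi,0)$ we have exactly $\Phi(\tau)=\Phi(0)+\tau\langle\phi,1\rangle=\Phi(0)$. Our configuration is then the midpoint of two distinct maximisers, which is a contradiction.
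\end{proof}

\subsection{Proof of Theorem \ref{thm:fractal}}
Condition \eqref{eq:eps} implies $\varepsilon<1/8$, and hence $L>8$. Define
\[
\mu(x)=\med x-\varepsilon\osc x .
\]

\noindent\emph{Step 1: the points.}
Order the $m^3$ triples
\[
(m\alpha+\beta,\ m\alpha+\gamma,\ m\beta+\gamma),\qquad\alpha,\beta,\gamma\in\{0,\dots,m-1\},
\]
lexicographically in $(\alpha,\beta,\gamma)$. They form a $2$-increasing sequence in $\{0,\dots,m^2-1\}^3$, and each has oscillation at most $m(m-1)$. Let $X$ consist of the points $\sum_{j=1}^Jb^{J-j}p^j$, where each $p^j$ is one of these triples. Enumerate them as $x^1=0,x^2,x^3,\dots$ in the lexicographic order of the words $(p^1,\dots,p^J)$. If $r<n$ and the two words first differ at position $j$, then
\[
\med(x^n-x^r)\ge b^{J-j}\Big(1-\frac{m^2-1}{b-1}\Big)=c_0b^{J-j},\qquad
\osc(x^n-x^r)\le b^{J-j}\,\frac{2m(m-1)b}{b-1}.
\]
Grouping the words by their first $j$ letters gives the clusters in (iii). By \eqref{eq:eps},
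\begin{equation}\label{eq:ordered}
\mu(x^n-x^r)>0\qquad\text{for }r<n .
\end{equation}

\noindent\emph{Step 2: the mesh and the colouring.}
Let $q$ be the denominator of $\varepsilon$. Cut $\R^3$ by all the planes on which one of the forms
\[
x_i,\qquad x_i-x_j,\qquad x_1+x_2+x_3,\qquad q(x_i-\varepsilon x_j+\varepsilon x_l)
\]
takes an integer value. The result is a $\Z^3$-periodic, face-to-face mesh of convex polyhedra that resolves $\partial\Omega$. Its barycentric subdivision has finitely many tetrahedra up to translation, so Assumption \ref{ass:mesh} holds with constants that depend only on $\varepsilon$.

For $x$ in an open cell, let $n(x)$ be the first index $n$ with $\mu(x-x^n)<0$. If there is none, put $n(x)=\infty$ and $x^\infty=0$. The \emph{colour} of $x$ is the index of the largest coordinate of $x-x^{n(x)}$. By the choice of the planes, it is well defined and constant on each cell.

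\medskip\noindent\emph{Step 3: each colour fills a Lipschitz epigraph.}
Let $C_i=\{v:v_i>L(v_j^2+v_l^2)^{1/2}\}$. For $v\in C_i$, the Cauchy--Schwarz inequality gives $\varepsilon v_i>|v_j|+\varepsilon|v_l|$, and likewise with $j$ and $l$ exchanged. Along a line $y+\tau v$, the $i$-th coordinate becomes the largest at some time and remains so afterwards. Up to exchanging $j$ and $l$, the derivative of $\mu$ along the line is
\[
v_j-\varepsilon v_l+\varepsilon v_i>0,\qquad v_i-\varepsilon v_j+\varepsilon v_l>0,\qquad\text{or}\qquad v_j-\varepsilon v_i+\varepsilon v_l<0,
\]
according as the $i$-th coordinate is the smallest, the median or the largest. So $\mu$ increases until the $i$-th coordinate becomes the largest, and decreases from then on.

Let $x$ have colour $i$, and let $x'\in x+C_i$ lie in an open cell. Put $n=n(x)$ and $n'=n(x')$. The largest coordinate of $x'-x^n$ is still the $i$-th one and, if $n<\infty$, then $\mu(x'-x^n)<\mu(x-x^n)<0$. Hence $n'\le n$, and $x'$ has colour $i$ if $n'=n$. If $n'<n$, then $\mu(x-x^{n'})\ge0>\mu(x'-x^{n'})$. This decrease is only possible if the largest coordinate of $x'-x^{n'}$ is the $i$-th one. So $x'$ has colour $i$ in this case too.

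Let $S_i$ be the union of the sets $x+C_i$ over all $x$ of colour $i$. It is open, it contains the cells of colour $i$, and it meets no other cell. The sets $S_i$ are therefore disjoint, and their closures cover $\R^3$. They are non-empty, because the colour of a point near $-\mathbf 1$ is the index of its largest coordinate. Since $S_i+C_i\subset S_i$, the set $S_i$ is the strict epigraph of an $L$-Lipschitz function in the $i$-th coordinate direction. We put $T_i=S_i\cap\Omega$.

By \eqref{eq:ordered}, we have $n(x)=n$ near the point $x^n-\theta\mathbf 1$ for all small $\theta>0$. There, the $S_i$ are three wedges around the line $x^n+\R\mathbf 1$. So $x^n-\theta\mathbf 1$, and in the limit $x^n$, lies in all three coarse faces. This proves (iii).

\medskip\noindent\emph{Step 4: the boundary of $\Omega$.}
Since $X\subset[0,D)^3$, a point of colour $i$ satisfies $x_i>\max x-D$. Moreover $n(x)=1$ if $\mu(x)<0$, and $n(x)=\infty$ if $\mu(x)>2D$. The colour of $x$ is therefore the index of its largest coordinate outside the closed set
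\[
Z=\{x:\ \max x-\med x\le D,\ \ 0\le\mu(x)\le2D\}.
\]
The identity $x\cdot\mathbf 1=3\mu(x)+2(\max x-\med x)-(1-3\varepsilon)\osc x$ gives
\begin{equation}\label{eq:Z}
-\osc x\le x\cdot\mathbf 1\le8D-\tfrac12\osc x\qquad\text{on }Z.
\end{equation}
On $Z\cap\overline\Omega$ we thus have $\osc x\le20D$ and $|x\cdot\mathbf 1|\le8D$, so that $|x|<25D$. This proves (ii) and the bound on the areas. Each $T_i$ is connected, since increasing $x_i$ leads from any of its points into the convex set $T_i^0\cap\{x_i>G/2\}$.

In $B(0,G)$, the domain $\Omega$ is a half-space, which is a $\sqrt2$-Lipschitz epigraph in each coordinate direction. There, $T_i$ is the intersection of two $L$-Lipschitz epigraphs in the same direction. This gives charts of radius $G/4$ at the points of $\partial T_i$ with $|x|\le G/2$. At the other points, (ii) allows us to use charts of $T_i^0$.

The sets $T_i^0$ and $\Omega$ are tetrahedra of fixed shapes. When $\Omega$ is scaled to the unit simplex, their inradii are $(3+2\sqrt2+\sqrt3)^{-1}$ and $(3+\sqrt3)^{-1}$, and their vertices lie within $0.77$ and $0.85$ of the respective incentres. Both distances are less than six inradii. Using the direction towards the incentre, we obtain charts of radius $\simeq H$ with Lipschitz constant $6<L$. So Assumption \ref{ass:lip} holds.

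\medskip\noindent\emph{Step 5: the coarse vertices.}
Let $x$ lie in the closures of exactly three regions $T,T',T''$. Near $x$, the surface $\partial T$ is a disc made of triangles, each shared with $T'$ or with $T''$. Both kinds occur around $x$. Indeed, if all were shared with $T'$, the discs $\partial T$ and $\partial T'$ would coincide near $x$, which leaves no room for $T''$. The kind thus changes at least twice as one turns around $x$, and $x$ is not a coarse vertex.

A coarse vertex $x$ therefore lies on $\partial\Omega$ and in all three $\overline{S_i}$. The latter implies $\osc x\le D$. If $x$ were in $Z$, then \eqref{eq:Z} and $|x|<25D$ would put it inside $\Omega$. So $x\notin Z$, and $x$ lies on the line $\R\mathbf 1$, which meets $\partial\Omega$ twice. Hence $N_V\le2$.\qed

\begin{remark}[The limit partition]
Divide the sets $S_i$ by $D$ and let $J\to\infty$. By the Arzel\`a--Ascoli theorem, a subsequence converges to three disjoint $L$-Lipschitz epigraphs whose closures cover $\R^3$. Their common boundary contains a self-similar set of Hausdorff dimension $3\ln m/\ln b>1$.
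\end{remark}

\section{Truncation estimates on Lipschitz subdomains}\label{sec:trunc}

Let $F$ be the coarse face shared by $T$ and $T'$, and let $U(F)$ be the space of face unknowns on $F$. The cost of truncation to $F$ is measured by
\[
\|w\|_F^2=\sum_{S\in\{T,T'\}}\min\big\{|z|_{1,S}^2:\ z\in U(S),\ z=w\text{ on }F,\ z=0\text{ on }\partial S\setminus F\big\}.
\]
This is a Hilbert norm on $U(F)$, because $\partial T$ and $\partial T'$ cannot both equal $F$. We denote its inner product by $(\cdot,\cdot)_F$. For $h\le\ell\le H$, set
\[
K_F(\ell)=\sum_{h\le\rho\le R\le\ell}\frac\rho R\,\N(\partial F;R,\rho)\ge1,
\]
where $\rho$ and $R$ run over the numbers $2^nh$.

\begin{theorem}[Truncation estimate]\label{thm:trunc}
Let $v\in U(T)$ and $v'\in U(T')$. Put $w=v|_F-v'|_F$ and $\En=|v|_{1,T}^2+|v'|_{1,T'}^2$.
\begin{enumerate}[label=(\roman*)]
\item Suppose that $(w,1)_F=0$, or that $\int_Fw=0$ and $|F|_2\ge C_\Gamma^{-1}H^2$. Then $\|w\|_F^2\lesssim K_F(H)\En$.
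\item For $h\le\ell\le H$, there are $\lesssim(1+N_V)(H/\ell)^{3/2}$ linear functionals on $U(F)$ such that $\|w\|_F^2\lesssim K_F(\ell)\En$ whenever they all vanish at $w$.
\end{enumerate}
\end{theorem}

The proof uses three lemmas and the weight
\[
V(x)=\big(h+\min\{H,\dist(x,\partial F)\}\big)^{-2}.
\]
The first lemma is a nodal averaging argument of the kind used in \cite{CMW}, carried out on the submesh.

\begin{lemma}[Comparison function]\label{lem:comp}
There is $g\in H^1_{\rm loc}(\R^3)$, depending linearly on $(v,v')$, such that $\|\nabla g\|_{L^2(\R^3)}^2+h^{-1}\|w-g\|_{L^2(F)}^2\lesssim\En$.
\end{lemma}

\begin{proof}
Define a continuous piecewise affine function $u$ on the submesh of $T$ by giving each vertex the value $\overline v_t$ of one cell $t\subset T$ that touches it. Since $T$ is Lipschitz, the cells of $T$ around a vertex are connected through faces. By \eqref{eq:means}, $h\|u-\overline v_t\|_{L^\infty(t)}^2$ is thus bounded by a multiple of the sum of $|v|_{1,t'}^2$ over the cells $t'\subset T$ that touch $t$. An inverse inequality and \eqref{eq:means} then give
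\[
\|\nabla u\|_{L^2(T)}^2+h^{-1}\sum_{f\subset F}\|u-v_f\|_{L^2(f)}^2\lesssim|v|_{1,T}^2 .
\]
Construct $u'$ from $v'$ in the same way, extend both functions by \eqref{eq:ext}, and take $g=u-u'$.
\end{proof}

\begin{lemma}[Cut-off]\label{lem:cut}
For all $w\in U(F)$ and $g\in H^1_{\rm loc}(\R^3)$,
\[
\|w\|_F^2\lesssim h^{-1}\|w-g\|_{L^2(F)}^2+\int_{T\cup T'}\big(|\nabla g|^2+Vg^2\big).
\]
\end{lemma}

\begin{proof}
By symmetry it suffices to treat $T$. Let $F^c$ be the closure of $\partial T\setminus F$. If it is empty, put $\vartheta=1$. Otherwise put
\[
d(x)=\dist(x,F)+\dist(x,F^c),\qquad\vartheta(x)=\frac{\dist(x,F^c)}{\max\{h,d(x)\}} .
\]
If $d(x)/H$ is small, the points of $F$ and $F^c$ nearest to $x$ lie in one chart. They are then joined in $\partial T$ by a path of length $\lesssim d(x)$, and this path meets $\partial F$. Hence $\min\{H,\dist(x,\partial F)\}\lesssim d(x)$ for all $x$. It follows that $|\nabla\vartheta|^2\lesssim V$. Moreover $0\le\vartheta\le1$, $\vartheta=0$ on $F^c$, and $\vartheta=1$ on $F$, except on faces next to which $V\simeq h^{-2}$.

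Let $z$ be $I_h(\vartheta g)$ with its values on $F$ replaced by $w$. It vanishes on $F^c$. By \eqref{eq:local} and \eqref{eq:means},
\[
|z|_{1,T}^2\lesssim\|\nabla(\vartheta g)\|_{L^2(T)}^2+h^{-1}\|w-g\|_{L^2(F)}^2+h^{-1}\|(1-\vartheta)g\|_{L^2(F)}^2 .
\]
The first term is $\lesssim\int_T(|\nabla g|^2+Vg^2)$. So is the last one, by \eqref{eq:local} on the exceptional faces.
\end{proof}

The third lemma is the classical bound of a potential by its Newtonian integral.

\begin{lemma}[Weighted Poincar\'e inequality]\label{lem:kato}
Let $h\le\ell\le H$, and let $Q$ be a cube of side at most $2\ell$. Then $\int_QV\lesssim\ell K_F(\ell)$, and
\[
\int_QVg^2\lesssim K_F(\ell)\|\nabla g\|_{L^2(Q)}^2\qquad\text{for all }g\in H^1(Q)\text{ with zero mean.}
\]
\end{lemma}

\begin{proof}
Let $Y_\rho$ be the $\rho$-neighbourhood of $\partial F$. Then $V\lesssim\ell^{-2}+\sum_{h\le\rho\le\ell}\rho^{-2}1_{Y_\rho}$, and $|Y_\rho\cap B(x,R)|_3\lesssim\rho^3\N(\partial F;R,\rho)$ for $R\ge\rho$. For $x\in Q$, we split the integral below into the ball $B(x,\rho)$ and dyadic annuli, and obtain
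\begin{equation}\label{eq:newton}
\int_Q\frac{V(y)}{|x-y|}\,dy\lesssim1+\sum_{h\le\rho\le\ell}\rho^{-2}\Big(\rho^2+\sum_{\rho\le R\le\ell}\frac{\rho^3}R\N(\partial F;R,\rho)\Big)\lesssim K_F(\ell).
\end{equation}
This implies the first claim. For the second, extend $g$ to $H^1(\R^3)$ with $\|\nabla g\|_{L^2(\R^3)}\lesssim\|\nabla g\|_{L^2(Q)}$, and let $\psi$ be the Newtonian potential of $1_QVg$. Then $\int_QVg^2=\int_{\R^3}\nabla\psi\cdot\nabla g$. The inequality $2g(x)g(y)\le g(x)^2+g(y)^2$ and \eqref{eq:newton} give
\[
\|\nabla\psi\|_{L^2(\R^3)}^2=\int_Q\int_Q\frac{V(x)g(x)V(y)g(y)}{4\pi|x-y|}\,dx\,dy\lesssim K_F(\ell)\int_QVg^2 .
\]
The Cauchy--Schwarz inequality concludes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:trunc}]
Let $Q\supset T\cup T'$ be a cube of side $2H$.

(i) Take $g$ from Lemma \ref{lem:comp}, and let $c$ be its mean on $Q$. Lemmas \ref{lem:cut} and \ref{lem:kato}, applied to $w-c$ and $g-c$, give $\|w-c\|_F^2\lesssim K_F(H)\En$. If $(w,1)_F=0$, then $\|w\|_F\le\|w-c\|_F$ and we are done. In the other case, Lemma \ref{lem:comp}, \eqref{eq:ext} and the Poincar\'e inequality on $Q$ yield
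\[
c^2|F|_2\le\|w-c\|_{L^2(F)}^2\lesssim h\En+\|g-c\|_{L^2(\partial T)}^2\lesssim H\En .
\]
So $c^2\lesssim\En/H$. Lemmas \ref{lem:cut} and \ref{lem:kato} also give $\|1\|_F^2\lesssim\int_QV\lesssim HK_F(H)$, and (i) follows.

(ii) Subdivide $Q$ dyadically, splitting a cube of side $r$ as long as $r>\ell$ and its distance to $\partial F$ is less than $r$. By Theorem \ref{thm:size}, $\lesssim(1+N_V)(H/r)^{3/2}$ cubes of side $r$ are split. The process therefore ends with $\lesssim(1+N_V)(H/\ell)^{3/2}$ cubes $Q'$.

For $w\in U(F)$, choose linearly a pair of least energy with jump $w$, and let $g^w$ be its comparison function. The functionals are $w\mapsto\int_{Q'}g^w$. If they vanish, then $\int_{Q'}V(g^w)^2\lesssim K_F(\ell)\|\nabla g^w\|_{L^2(Q')}^2$ for every $Q'$. For cubes of side $r\le\ell$ this is Lemma \ref{lem:kato}. On the other cubes $V\lesssim r^{-2}$, and it is the Poincar\'e inequality. We sum over $Q'$ and apply Lemmas \ref{lem:cut} and \ref{lem:comp}.
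\end{proof}

\section{BDDC preconditioner}\label{sec:bddc}

\subsection{Functional setting and the condition number estimates}
We use the formulation of \cite[Section 3]{BDMT}. Let $U=\prod_TU(T)$, and let $[v]_F\in U(F)$ be the jump of $v\in U$ across $F$. The global space $\widehat U$ consists of the vectors without jumps, and the bubble space $U_0$ of those that vanish on all coarse faces. Each coarse face carries a set $\Lambda_F$ of linear functionals on $U(F)$, the coarse degrees of freedom, and
\[
\widetilde U=\{v\in U:\ \lambda([v]_F)=0\text{ for all }F\text{ and all }\lambda\in\Lambda_F\}.
\]

\begin{assumption}[Discretisation]\label{ass:form}
The discrete energy is $\|v\|_\A^2=\sum_Ta_T(v(T),v(T))$, where the bilinear forms $a_T$ are symmetric and $a_T(z,z)\simeq|z|_{1,T}^2$ on $U(T)$.
\end{assumption}

Let $\widehat\A$, $\widetilde\A$ and $\A_0$ be the corresponding operators on $\widehat U$, $\widetilde U$ and $U_0$. A \emph{face-wise weighting} assigns to $v\in U$ the interface values
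\[
D_F\,v(T)|_F+(I-D_F)\,v(T')|_F ,
\]
where $D_F$ is any linear operator on $U(F)$. The arithmetic average $D_F=\frac12I$, stiffness scaling and deluxe scaling all have this form. Let $\Q v\in\widehat U$ be the extension of least energy of these values. The BDDC preconditioner is
\[
\mathcal B=\Q\widetilde\A^{-1}\Q^\top+\A_0^{-1},
\]
and we denote by $\kappa$ the spectral condition number of $\mathcal B\widehat\A$.

\begin{theorem}[Upper bounds]\label{thm:upper}
Let Assumptions \ref{ass:mesh}, \ref{ass:lip} and \ref{ass:form} hold, and take $D_F=\frac12I$. Suppose that, for each coarse face, either $\Lambda_F$ contains the functional $(\cdot,1)_F$, or $\Lambda_F$ contains the mean value and $|F|_2\ge C_\Gamma^{-1}H^2$. Then:
\begin{enumerate}[label=(\roman*)]
\item for every $L$, $\ \kappa\lesssim(1+N_V)(H/h)^{1/2}$;
\item if $|\partial F|_1\le C_\Gamma H$ for all $F$, $\ \kappa\lesssim(1+N_V)(H/h)^{1/3}(1+\ln(H/h))$;
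\item if $L<2\sqrt2$, $\ \kappa\lesssim(1+\ln(H/h))^2$.
\end{enumerate}
Moreover, for every $L$ and $1\le M\le(H/h)^{3/2}$, there are sets $\Lambda_F$ of cardinality $\lesssim(1+N_V)M$ for which
\begin{equation}\label{eq:enriched}
\kappa\lesssim(1+N_V)(H/h)^{1/2}M^{-1/3}.
\end{equation}
\end{theorem}

\begin{theorem}[Lower bound]\label{thm:lower}
Let $1<s<3/2$. There is a sequence of meshes of a tetrahedron, and of partitions into three subdomains, such that $H/h\to\infty$, Assumptions \ref{ass:mesh} and \ref{ass:lip} hold with fixed parameters, $N_V\le2$, $|F|_2\gtrsim H^2$ for all $F$, and the following holds. For every discretisation satisfying Assumption \ref{ass:form}, every face-wise weighting, and every choice of $M$ coarse degrees of freedom in total,
\[
\kappa\gtrsim(H/h)^{s-1}(1+M)^{-(s-1)/s}.
\]
The constant does not depend on the weighting or on the coarse degrees of freedom. For $s=\ln8/\ln7$, one can take $L=10$.
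\end{theorem}

As $s\to3/2$, the two exponents tend to those of \eqref{eq:enriched}. On these partitions, a polylogarithmic condition number requires $(H/h)^s$ constraints up to logarithmic factors, even if they are chosen adaptively.

Both proofs start from the standard identity (cf.\ \cite{MDT})
\begin{equation}\label{eq:kappa}
\kappa=\sup_{0\ne v\in\widetilde U}\frac{\|\Q v\|_\A^2}{\|v\|_\A^2}.
\end{equation}
To check it, write $\mathcal B\widehat\A=\Q\Q^*+P_0$, where the adjoint of $\Q:\widetilde U\to\widehat U$ and the projector $P_0$ onto $U_0$ refer to the energy inner product. The range of $\Q$ is $U_0^\perp$, and $\Q$ is the identity there. So $\mathcal B\widehat\A$ is the identity on $U_0$, while its eigenvalues on $U_0^\perp$ are at least $1$ and the largest is $\|\Q\|^2$.

\subsection{Proof of Theorem \ref{thm:upper}}
Let $v\in\widetilde U$. On a coarse face $F$ of $T$, the averaged values differ from those of $v(T)$ by $\pm\frac12[v]_F$. Add to $v$ the corresponding multiples of the minimisers that define $\|[v]_F\|_F$. This gives an element of $\widehat U$ with the same interface values as $\Q v$. Each subdomain has $\lesssim1$ coarse faces, so Theorem \ref{thm:trunc}(i) yields
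\[
\|\Q v\|_\A^2\lesssim\|v\|_\A^2+\sum_F\|[v]_F\|_F^2\lesssim\max_FK_F(H)\,\|v\|_\A^2 .
\]
The second inequality also shows that an element of $\widetilde U$ with zero energy has no jumps, so $\widetilde\A$ is invertible. By \eqref{eq:kappa}, it remains to bound $K_F(H)$.

By \eqref{eq:size}, the terms of $K_F(\ell)$ are $\lesssim(1+N_V)(R/\rho)^{1/2}$. Summing two geometric series gives $K_F(\ell)\lesssim(1+N_V)(\ell/h)^{1/2}$, which proves (i). In case (ii), $\partial F$ consists of $\lesssim H/h$ submesh edges, so the terms are also $\lesssim(H/h)(\rho/R)$. For each $\rho$, the sum over $R$ of the smaller of these two bounds is $\lesssim(1+N_V)(H/h)^{1/3}$, and (ii) follows. In case (iii), every term is $\lesssim1$ by Theorem \ref{thm:size}, and there are $\lesssim(1+\ln(H/h))^2$ terms. Finally, \eqref{eq:enriched} follows in the same way from Theorem \ref{thm:trunc}(ii) with $\ell=HM^{-2/3}$.\qed

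\subsection{Proof of Theorem \ref{thm:lower}}
Choose $m$ and $b$ in Theorem \ref{thm:fractal} so that $s_0=3\ln m/\ln b\ge s$. This is possible with $b=m^2+1$ and $m$ large. For $s=\ln8/\ln7$, take $m=2$, $b=7$ and $\varepsilon=2/19<3/28$, so that $L<10$. We show that, for every $G\ge100D$,
\begin{equation}\label{eq:lowerD}
\kappa\gtrsim\big(D(1+M)^{-1/s}\big)^{s-1}.
\end{equation}
The theorem follows by taking $G=100D$ and rescaling.

Let $j\ge0$ be the least integer with $m^{3j}>2M$, and put $R=b^{J-j}$. Then $R\gtrsim D(1+M)^{-1/s}$. If $c_0R<8$, then \eqref{eq:lowerD} follows from $\kappa\ge1$. Otherwise $j\le J$, and $X$ splits into $m^{3j}$ clusters $X_a$ of $R^{s_0}$ points each.

Let $\phi_a$ be a Lipschitz function that equals $1$ within distance $c_0R/4$ of $X_a$, vanishes at distances of at least $c_0R/2$, and satisfies $|\nabla\phi_a|\lesssim1/R$. Note that $c_0R/4>h$. The supports of the $\phi_a$ lie in $\Omega$, do not overlap, and have volume $\lesssim R^3$. For $\phi=\sum_a\xi_a\phi_a$ and $i=1,2$, let $v^i\in U$ equal $I_h\phi$ on $T_i$ and zero on the other two subdomains. The requirements $v^1,v^2\in\widetilde U$ are at most $2M$ linear conditions on $\xi$, so they hold for some $\xi\ne0$. By \eqref{eq:means},
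\begin{equation}\label{eq:test}
\|v^1\|_\A^2+\|v^2\|_\A^2\lesssim R\sum_a\xi_a^2 .
\end{equation}

Put $z^i=\Q v^i$, and let $F_{il}$ be the coarse face between $T_i$ and $T_l$. Whatever the operators $D_F$ are,
\[
z^1+z^2=I_h\phi\ \text{ on }F_{12},\qquad z^1=0\ \text{ on }F_{23},\qquad z^2=0\ \text{ on }F_{13}.
\]
For $x\in X_a$, choose mesh faces $f_{il}\subset F_{il}$ that touch $x$. Since $\phi=\xi_a$ on $f_{12}$,
\[
\xi_a=\big(\overline z^1_{f_{12}}-\overline z^1_{f_{23}}\big)+\big(\overline z^2_{f_{12}}-\overline z^2_{f_{13}}\big).
\]
The $\lesssim1$ cells that touch $x$ are connected through faces, and $z^1,z^2$ are single-valued. As $h\simeq1$, \eqref{eq:means} bounds $\xi_a^2$ by a multiple of the sum of $|z^1|_{1,t}^2+|z^2|_{1,t}^2$ over these cells. Each cell touches at most eight points of $\Z^3$. Summing over $x\in X$, and using \eqref{eq:kappa} and \eqref{eq:test}, we obtain
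\[
R^{s_0}\sum_a\xi_a^2\lesssim\|z^1\|_\A^2+\|z^2\|_\A^2\lesssim\kappa R\sum_a\xi_a^2 .
\]
Hence $\kappa\gtrsim R^{s_0-1}\ge R^{s-1}$, which proves \eqref{eq:lowerD}.\qed

\section{Application to skeletal and conforming methods}\label{sec:appl}

The scheme enters Theorems \ref{thm:upper} and \ref{thm:lower} only through Assumption \ref{ass:form}. This assumption holds for the HHO discretisation of the Poisson problem \cite[Lemma 2.18]{DD}; further skeletal schemes are listed in \cite[Section 4.1]{BDMT}. We first return to the hypotheses on the faces made in that paper.

\begin{corollary}[Faces of bounded perimeter]\label{cor:perimeter}
Let $\beta<1/3$. There is a sequence of partitions of a tetrahedron into three subdomains, with $H/h\to\infty$ and $N_V\le2$, such that Assumptions \ref{ass:mesh} and \ref{ass:lip} and the bounds
\[
|F|_2\ge C_\Gamma^{-1}H^2,\qquad|\partial F|_1\le C_\Gamma H
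\]
hold with fixed constants, and such that $\kappa\gtrsim(H/h)^\beta$ for mean value constraints, any face-wise weighting and any discretisation satisfying Assumption \ref{ass:form}.
\end{corollary}

\begin{proof}
Choose $s\in(1,3/2)$ with $\frac23(s-1)\ge\beta$, and take $G=100\lceil D^{3/2}\rceil$ in the preceding proof. Outside $B(0,25D)$, each coarse face coincides with a triangle. Inside this ball, Theorem \ref{thm:size} covers $\partial F$ by $\lesssim D^{3/2}$ unit balls, each of which meets $\lesssim1$ submesh edges. So $|\partial F|_1\lesssim G\simeq H$. Now \eqref{eq:lowerD} with $M=3$ gives $\kappa\gtrsim D^{s-1}\simeq(H/h)^{2(s-1)/3}$.
\end{proof}

By Theorem \ref{thm:upper}(ii), the exponent $1/3$ is optimal.

\begin{remark}[Relation with the polylogarithmic estimate]
The proof of \cite[Lemma 2.7]{BDMT} uses the perimeter bound inside discs of every radius, whereas only the total perimeter is assumed to be bounded. Corollary \ref{cor:perimeter} shows that the difference matters in three dimensions. Under the local condition $\N(\partial F;R,\rho)\lesssim R/\rho$, Theorem \ref{thm:trunc} gives the bound $(1+\ln(H/h))^2$ for every $L$. This condition holds when the coarse faces come from a fixed finite family of shapes, and it is automatic when $L<2\sqrt2$.
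\end{remark}

\begin{remark}[Piecewise constant coefficients]
Theorem \ref{thm:upper} holds uniformly in the numbers $\alpha_T>0$ if $a_T\simeq\alpha_T|\cdot|_{1,T}^2$ and the value from $T$ receives the weight $\alpha_T/(\alpha_T+\alpha_{T'})$. The correction on $T$ then carries the factor $\alpha_{T'}/(\alpha_T+\alpha_{T'})$, and it suffices to note that $\alpha_T\alpha_{T'}^2/(\alpha_T+\alpha_{T'})^2\le\min(\alpha_T,\alpha_{T'})$.
\end{remark}

\begin{remark}[Conforming elements and FETI-DP]
Theorem \ref{thm:lower} also holds for continuous piecewise affine elements on the barycentric submesh. Here the weighting is face-wise on the nodes shared by exactly two subdomains, and any consistent averaging may be used on the edge nodes. In the proof, replace $I_h$ by the nodal interpolant, and the mean on $f_{il}$ by the value at its barycentre. The bound then applies to the largest eigenvalue of the associated FETI-DP method as well, since the two methods have the same eigenvalues apart from $0$ and $1$ \cite{MDT}.
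\end{remark}

\end{document}
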